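\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\R{\mathbb{R}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the number of Lagrange multipliers in disjunctive programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the linear independence constraint qualification for disjunctive programs, one Lagrange multiplier excludes first-order descent on all branches of the feasible set. We ask how many multipliers are needed when this condition fails with rank defect $\delta$. For arbitrary polyhedral disjunctions with at most $r$ alternatives each, $\binom{r\delta}{\delta}$ multipliers suffice, no matter how many variables and disjunctions there are. A dimension count suggests the smaller bound $r^\delta$. We show that this bound is exact for switching constraints, but fails by an exponential factor in general, for every $r\geq2$. It even fails for linear programs with complementarity constraints satisfying MPCC-MFCQ, where more than $2.09^\delta$ multipliers can be necessary.
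\end{abstract}

\noindent\textbf{MSC:} 90C30, 90C33, 52A35

\section{Introduction}

We consider \emph{mathematical programs with disjunctive constraints} in the block form
\begin{equation}\label{eq:MPDC}\tag{MPDC}
\begin{aligned}
f(x)&\,\to\,\min\\
F^j(x)&\,\in\,D^j\qquad j=1,\ldots,l.
\end{aligned}
\end{equation}
The functions $f\colon\R^n\to\R$ and $F^j\colon\R^n\to\R^{m_j}$ are continuously differentiable, and each $D^j=\bigcup_{i=1}^{r_j}D^j_i$ is a union of convex polyhedra. We write $F:=(F^1,\ldots,F^l)$ and $D:=D^1\times\cdots\times D^l\subset\R^m$. Programs with complementarity, vanishing, and switching constraints (MPCCs, MPVCs, and MPSCs) have this form with $r_j\leq2$. In cardinality-constrained programs (CCMPs), one block has many alternatives.

Choosing an active alternative in each block gives a \emph{branch} of \eqref{eq:MPDC} at a feasible point. The point is B-stationary precisely when each branch has a Lagrange multiplier, and there may be exponentially many branches in terms of $l$. Mehlitz \cite{Mehlitz} introduced a linear independence constraint qualification for disjunctive programs, MPDC-LICQ, under which all branches at a local minimizer share one multiplier. For MPCCs, this fact is classical, see \cite{ScheelScholtes}. The definition in \cite{Mehlitz} requires a certain subspace to be trivial. We call the dimension $\delta$ of that subspace the \emph{defect} and ask:
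\begin{quote}
If MPDC-LICQ fails with defect $\delta$, how many multipliers are needed so that every branch finds its multiplier among them?
\end{quote}

Several dual conditions are available without MPDC-LICQ. M-stationarity \cite{FlegelKanzowOutrata}, strong M-stationarity \cite{Gfrerer}, and $\mathcal Q$-stationarity \cite{BenkoGfrerer} use few multipliers but do not exclude descent directions. Extended M-stationarity \cite{Gfrerer} and piecewise M-stationarity \cite{WangBiegler} characterize B-stationarity, at the price of one multiplier for each critical direction or each branch. Accordingly, algorithms treat B-stationarity by combinatorial subproblems or by sampling branches, see \cite{NurkanovicLeyffer,HuLiuZengZhang}. These works give no bound on the number of multipliers in terms of the defect.

There is a natural guess. The multipliers lie in an affine space of dimension $\delta$. If each branching into $r$ alternatives used up one dimension, then $r^\delta$ multipliers would suffice, and simple examples need exactly that many. Our main finding is that the guess is wrong, although a bound depending only on $\delta$ and $r$ does exist. Let $N(\delta,r)$ be the largest number of multipliers needed at a B-stationary point with defect $\delta$ and at most $r\geq2$ active alternatives per block. We prove
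\[
N(\delta,r)\leq\binom{r\delta}{\delta},\qquad
\liminf_{\delta\to\infty}N(\delta,r)^{1/\delta}\geq\frac{r+\sqrt{r^2+4}}{2}>r,
\]
see Theorems~\ref{thm:upper} and~\ref{thm:lower}. The standard problem classes behave differently from each other. For MPSCs, the worst case is exactly $2^\delta$. For MPCCs, it is at least $2^\delta(5/2)^{\lfloor\delta/20\rfloor}$, see Theorem~\ref{thm:MPCC}. For CCMPs, it is unbounded already for $\delta=1$.

The upper bound rests on a strengthening of Lov\'asz's colorful Helly theorem, see \cite{Barany}. Suppose that convex sets in $\R^d$ are divided into color classes, and that every selection of one set per color has a common point. It is known that some point then lies in all sets of all but $d$ colors, see \cite{KalaiMeshulam}. We need such a point inside each \emph{prescribed} selection. For $d+1$ colors, related refinements of the dual Carath\'eodory statement are due to Meunier and Deza \cite{MeunierDeza}. Our proof applies a fixed point theorem to convex combinations of branch multipliers. This idea comes from Harder \cite{Harder}, who used the Poincar\'e--Miranda theorem in this way for MPCCs.

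Section~\ref{sec:prelim} collects notation and tools. In Section~\ref{sec:defect}, we define the defect and translate our question into convex geometry. The general upper and lower bounds are proved in Section~\ref{sec:bounds}. Section~\ref{sec:classes} treats the four problem classes named above, and Section~\ref{sec:final} states what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We use the Euclidean inner product $x\cdot y$, the associated norm $\|x\|$, and the distance $\dist(x,A)$ from a set $A$. The convex hull and the linear hull of $A$ are $\conv A$ and $\spa A$. For an index set $S$, the vector $\mathtt e_S$ has entries $1$ on $S$ and $0$ elsewhere. Polyhedra are always closed and convex. The tangent cone to $A$ at $x$ is $\mathcal T_A(x)$, and its polar is the Fr\'echet normal cone $\widehat{\mathcal N}_A(x)$.

\subsection{Branches and stationarity}

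Fix a feasible point $\bar x$ of \eqref{eq:MPDC}. Let $I_j:=\{i\,|\,F^j(\bar x)\in D^j_i\}$ contain the active alternatives of block $j$. The branches are the elements of $I:=I_1\times\cdots\times I_l$. For $i\in I_j$ and $\alpha\in I$, put
\[
\mathcal N^j_i:=\widehat{\mathcal N}_{D^j_i}(F^j(\bar x)),\qquad
\mathcal N_\alpha:=\mathcal N^1_{\alpha_1}\times\cdots\times\mathcal N^l_{\alpha_l}.
\]
The multipliers of the branch $\alpha$ form the polyhedron
\[
\Lambda_\alpha:=\{\lambda\in\mathcal N_\alpha\,|\,\nabla f(\bar x)+\nabla F(\bar x)^\top\lambda=0\}.
\]

We call $\bar x$ \emph{B-stationary} if $\nabla f(\bar x)\cdot h\geq0$ holds whenever $\nabla F(\bar x)h\in\mathcal T_D(F(\bar x))$. Local minimizers have this property under the generalized Guignard constraint qualification of \cite{FlegelKanzowOutrata}, in particular if $F$ is affine or MPDC-LICQ holds. The cone $\mathcal T_D(F(\bar x))$ is a union of polyhedral cones whose polars are the $\mathcal N_\alpha$. Hence, Farkas' lemma gives
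\begin{equation}\label{eq:B}
\bar x\text{ is B-stationary}\quad\Longleftrightarrow\quad\Lambda_\alpha\neq\varnothing\text{ for all }\alpha\in I.
\end{equation}
The point $\bar x$ is \emph{S-stationary} if the sets $\Lambda_\alpha$ have a common element. We say that $\lambda=(\lambda^1,\ldots,\lambda^l)$ is \emph{strong in block $j$} if $\lambda^j\in\bigcap_{i\in I_j}\mathcal N^j_i=\widehat{\mathcal N}_{D^j}(F^j(\bar x))$.

\subsection{Combinatorial convexity}

We use three classical results. By Helly's theorem, a finite family of convex sets in $\R^d$ with empty intersection has at most $d+1$ members with empty intersection. The sets need not be closed. By Kakutani's theorem, a set-valued map from a polytope to itself with closed graph and nonempty convex values has a fixed point. The third result is the skew version of Bollob\'as' inequality, due to Frankl \cite{Frankl} and Kalai \cite{Kalai}.

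\begin{proposition}\label{prop:skew}
Let $B_1,\ldots,B_M$ be sets with at most $d$ elements, and let $V_1,\ldots,V_M$ be sets with at most $k$ elements. If $B_a\cap V_a=\varnothing$ for all $a$ and $B_a\cap V_b\neq\varnothing$ for all $a<b$, then $M\leq\binom{d+k}{d}$.
\end{proposition}

\section{The defect of MPDC-LICQ}\label{sec:defect}

\begin{definition}
Let $\bar x$ be feasible, and set $W:=\sum_{\alpha\in I}\spa\mathcal N_\alpha$. The \emph{defect} at $\bar x$ is
\[
\delta(\bar x):=\dim\{\lambda\in W\,|\,\nabla F(\bar x)^\top\lambda=0\}.
\]
A \emph{certificate} at $\bar x$ is a finite set which meets $\Lambda_\alpha$ for every $\alpha\in I$. If $\bar x$ is B-stationary, then $\tau(\bar x)$ denotes the smallest size of a certificate.
\end{definition}

MPDC-LICQ, as defined in \cite[Section~3]{Mehlitz}, is the condition $\delta(\bar x)=0$. By \eqref{eq:B}, certificates exist exactly at B-stationary points, and $\tau(\bar x)=1$ means S-stationarity. The subspace $W$ is computed for the standard problem classes in \cite[Section~5]{Mehlitz}. For these classes, the defect is the number of gradients appearing in the respective LICQ minus their rank.

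\begin{example}\label{ex:grid}
Minimize $-x_1-\cdots-x_n$ subject to $(x_j,x_j)\in D^j$ for $j=1,\ldots,n$. Let $D^j_1:=\R_+\times\{0\}$ and $D^j_2:=\{0\}\times\R_+$. At $\bar x=0$, the defect is $n$. Writing $\lambda^j=(\mu_j,\nu_j)$, stationarity requires $\mu_j+\nu_j=1$. The two alternatives require $\mu_j\leq0$ and $\mu_j\geq1$, respectively. Thus, $\tau(\bar x)=2^n$, and no multiplier is strong in any block.

The same conclusions hold for vanishing constraints, where $D^j_2$ is replaced by $\R_-\times\R_+$. They also hold for switching constraints, where the alternatives are the two coordinate axes and require $\mu_j=0$ and $\mu_j=1$.
\end{example}

We now pass to a geometric formulation.

\begin{definition}
A \emph{colored system} in $\R^d$ is a finite family of polyhedra $C_{j,i}\subset\R^d$, indexed by \emph{colors} $j=1,\ldots,l$ and by $i\in I_j\neq\varnothing$, such that the \emph{cell}
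\[
C_\alpha:=\bigcap\nolimits_{j=1}^lC_{j,\alpha_j}
\]
is nonempty for each \emph{selection} $\alpha\in I_1\times\cdots\times I_l$. Its \emph{width} is $\max_j|I_j|$. Its \emph{piercing number} is the smallest size of a set meeting all cells. A point $t$ \emph{violates} the color $j$ if $t\notin C_{j,i}$ for some $i\in I_j$.
\end{definition}

If $\bar x$ is B-stationary, then
\[
\Lambda:=\{\lambda\in W\,|\,\nabla f(\bar x)+\nabla F(\bar x)^\top\lambda=0\}
\]
is an affine space of dimension $\delta(\bar x)$. We identify it with $\R^{\delta(\bar x)}$. The sets
\begin{equation}\label{eq:system}
C_{j,i}:=\{\lambda\in\Lambda\,|\,\lambda^j\in\mathcal N^j_i\}
\end{equation}
form a colored system with cells $\Lambda_\alpha$ and piercing number $\tau(\bar x)$. The next lemma provides the converse passage.

\begin{lemma}\label{lem:realization}
Consider a colored system of width at most $r$ in $\R^d$, where $d\geq1$. There is a program \eqref{eq:MPDC} with linear $f$ and $F$ and with $r_j\leq r$ for which $0$ is a B-stationary global minimizer, $\delta(0)=d$, and $\tau(0)$ is at least the piercing number of the system.

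If each color consists of one polyhedron or of two half spaces, the program can be chosen as an MPCC satisfying MPCC-MFCQ at $0$.
\end{lemma}

\begin{proof}
Add a color consisting of a single box which meets every cell. This does not decrease the piercing number. Write
\[
C_{j,i}=\{t\in\R^d\,|\,u_e\cdot t+c_e\leq0\text{ for all }e\in E_{j,i}\}
\]
with nonempty, pairwise disjoint index sets $E_{j,i}$. Let $U\in\R^{m\times d}$ have the rows $u_e^\top$, and let $c\in\R^m$ have the entries $c_e$. The inequalities of the box ensure that $U$ has rank $d$ and that $m>d$.

Let the columns of $A$ form a basis of $\ker U^\top$, and set $F(x):=Ax$ and $f(x):=-c\cdot Ax$. Block $j$ consists of the coordinates in $\bigcup_iE_{j,i}$. Let $D^j_i$ be the convex cone generated by the unit vectors with indices in $E_{j,i}$. At $\bar x=0$, we obtain
\[
\mathcal N^j_i=\{\lambda^j\,|\,\lambda_e\leq0\text{ for all }e\in E_{j,i}\},\qquad
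W=\R^m,\qquad
\Lambda=c+U\R^d.
\]
Thus, $\delta(0)=d$, and $t\mapsto c+Ut$ maps each cell $C_\alpha$ onto $\Lambda_\alpha$. This proves B-stationarity and the assertion on $\tau(0)$. Since the data are linear and $D$ is a cone, $0$ is a global minimizer.

A color with one polyhedron yields ordinary inequality constraints. A color with two half spaces, each described by one inequality, yields a complementarity constraint. MPCC-MFCQ means that no nonzero $\lambda\in\ker A^\top$ has the admissible sign on all ordinary inequalities. Such a vector has the form $\lambda=Ut$ with $t$ in the recession cone of the box, so it vanishes.
\end{proof}

Consequently, $N(d,r)$ is the supremum of the piercing numbers of colored systems of width at most $r$ in $\R^d$.

\section{Bounds on the number of multipliers}\label{sec:bounds}

\subsection{The upper bound}

We first find a point in every cell which violates few colors. Afterwards, we show that boundedly many such points are enough.

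\begin{lemma}\label{lem:anchor}
Every cell $C_\alpha$ of a colored system in $\R^d$ contains a point $t$ which violates at most $d$ colors. In addition, $t$ can be chosen on the boundary of $C_{j,\alpha_j}$ for each violated color $j$ with $|I_j|=2$.
\end{lemma}

\begin{proof}
Pick $t_\beta\in C_\beta$ for each selection $\beta$. Let $K$ be the convex hull of these points, and let $R$ be its diameter. The functions $v_{j,i}:=\dist(\cdot,C_{j,i})$ are bounded by $R$ on $K$. Let $\Delta$ be the product of the unit simplices in the spaces $\R^{I_j}$, and define
\[
\Phi\colon\Delta\to K,\qquad
\Phi(s):=\sum_\beta\Bigl(\prod_{j=1}^ls_{j,\beta_j}\Bigr)t_\beta.
\]
If $s_j$ is the $i$-th unit vector, only selections with $\beta_j=i$ contribute. In that case, $\Phi(s)\in C_{j,i}$.

Fix positive weights $w=(w_{j,i})$. Assign to $s\in\Delta$ the set of all $s'\in\Delta$ such that, for every $j$, the vector $s'_j$ is supported on the maximizers of $i\mapsto w_{j,i}v_{j,i}(\Phi(s))$. This map has closed graph and nonempty convex values. Choose a fixed point $s$ by Kakutani's theorem, and put $t(w):=\Phi(s)$.

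If the maximizer $i$ for some color $j$ is unique, then $s_j$ is the $i$-th unit vector. Hence, $v_{j,i}(t(w))=0$, the maximum is zero, and $j$ is not violated. Therefore, each color $j$ violated by $t(w)$ has indices $i_j\neq i'_j$ with
\begin{equation}\label{eq:tie}
w_{j,i_j}v_{j,i_j}(t(w))=w_{j,i'_j}v_{j,i'_j}(t(w))=\max_{i\in I_j}w_{j,i}v_{j,i}(t(w))>0.
\end{equation}

We claim that $t(w)$ violates at most $d$ colors for almost every $w$. Fix a set $J$ of $d+1$ colors and indices $i_j\neq i'_j$ for $j\in J$. On the open set where the distances involved are positive, the map
\[
t\mapsto\bigl(\log v_{j,i_j}(t)-\log v_{j,i'_j}(t)\bigr)_{j\in J}
\]
is locally Lipschitz from $\R^d$ to $\R^{d+1}$. Its image is thus a null set. If \eqref{eq:tie} holds for all $j\in J$, this image contains $(\log w_{j,i'_j}-\log w_{j,i_j})_{j\in J}$. The latter vector is a surjective linear function of $\log w$, so this happens only for a null set of weights. There are finitely many choices of $J$ and of the indices, which proves the claim.

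For each positive integer $k$, choose weights $w^k$ outside the exceptional null set with $w^k_{j,\alpha_j}>k$ and $w^k_{j,i}<1$ for $i\neq\alpha_j$. Put $t_k:=t(w^k)$. One of the two indices in \eqref{eq:tie} differs from $\alpha_j$. Hence, $v_{j,\alpha_j}(t_k)\leq R/k$ for all violated colors, and this is trivial for the other colors.

Along a subsequence, $t_k$ converges to some $t\in K$, and the set $J$ of violated colors is constant. Then $t\in C_\alpha$, and $t$ violates no color outside $J$ because the sets are closed. Finally, let $j\in J$ and $|I_j|=2$. By \eqref{eq:tie}, we have $t_k\notin C_{j,\alpha_j}$ along the subsequence, so $t$ is a boundary point of this set.
\end{proof}

For $t\in\R^d$, let $V(t):=\{(j,i)\,|\,t\notin C_{j,i}\}$. The next lemma uses the counting method of Alon and Kalai \cite{AlonKalai}. See \cite{Clarkson} for a closely related estimate for arrangements of half spaces.

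\begin{lemma}\label{lem:count}
Among the inclusion-minimal members of $\{V(t)\,|\,t\in\R^d\}$, at most $\binom{d+k}{d}$ have $k$ or fewer elements.
\end{lemma}

\begin{proof}
Let $V_1,\ldots,V_M$ be these members. Let $t_a$ be the point of smallest norm in the nonempty polyhedron $K_a:=\bigcap_{(j,i)\notin V_a}C_{j,i}$. Minimality gives $V(t_a)=V_a$, so the points $t_a$ are distinct. Order them such that $\|t_1\|\geq\cdots\geq\|t_M\|$.

The set $\Omega_a:=\{t\,|\,\|t\|\leq\|t_a\|\}\setminus\{t_a\}$ is convex and disjoint from $K_a$. Apply Helly's theorem to $\Omega_a$ and the polyhedra defining $K_a$. These polyhedra all contain $t_a$, so a subfamily with empty intersection must include $\Omega_a$. We obtain a set $B_a$ of at most $d$ indices with
\[
B_a\cap V_a=\varnothing,\qquad
\Omega_a\cap\bigcap\nolimits_{(j,i)\in B_a}C_{j,i}=\varnothing.
\]
For $a<b$, we have $t_b\in\Omega_a$ and, thus, $B_a\cap V_b\neq\varnothing$. Proposition~\ref{prop:skew} yields the bound.
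\end{proof}

\begin{theorem}\label{thm:upper}
Let $\bar x$ be a feasible point of \eqref{eq:MPDC} with defect $\delta$ and at most $r$ active alternatives per block. Then $\bar x$ is B-stationary if and only if it has a certificate of at most $\binom{r\delta}{\delta}$ multipliers, each of which is strong in all but at most $\delta$ blocks.
\end{theorem}

\begin{proof}
A certificate implies B-stationarity by \eqref{eq:B}. Conversely, let $\bar x$ be B-stationary, and consider the colored system \eqref{eq:system}. Choose one representative point for each inclusion-minimal set $V(\lambda)$ with at most $(r-1)\delta$ elements. By Lemma~\ref{lem:count}, there are at most $\binom{r\delta}{\delta}$ representatives.

Given a branch $\alpha$, Lemma~\ref{lem:anchor} provides $\lambda\in\Lambda_\alpha$ which violates at most $\delta$ colors. Since $\lambda$ lies in one set of every color, we have $|V(\lambda)|\leq(r-1)\delta$. Hence, some representative $\lambda'$ satisfies $V(\lambda')\subset V(\lambda)$. It belongs to $\Lambda_\alpha$ and is strong in all but at most $\delta$ blocks. The representatives obtained in this way form the required certificate.
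\end{proof}

For $\delta=0$, this is the S-stationarity result of \cite[Section~3]{Mehlitz}. By Example~\ref{ex:grid}, the number of exceptional blocks cannot be reduced.

\subsection{The lower bound}

Fix $r\geq2$. Let $P(d)$ be the largest number of pairwise disjoint cells in a colored system of width at most $r$ in $\R^d$. Then $P(d)\leq N(d,r)\leq\binom{rd}{d}\leq2^{rd}$. We have $P(0)=1$, and a color of $r$ distinct points on a line shows $P(1)\geq r$. Placing two systems in complementary coordinates gives
\begin{equation}\label{eq:product}
P(d+d')\geq P(d)P(d').
\end{equation}
In particular, $P(d)\geq r^d$. To do better, we use some coordinates twice. On a large scale, they keep many copies of a given system apart. On a small scale, they split each copy further.

\begin{lemma}\label{lem:recursion}
For all integers $0\leq k\leq q$, we have $P(2q)\geq\binom qk r^kP(k)$.
\end{lemma}

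\begin{proof}
The case $k=q$ follows from \eqref{eq:product}, so let $c:=q-k\geq1$. Take a colored system $(G_{h,i})$ of width at most $r$ in $\R^k$ and a set $\Gamma$ of $P(k)$ selections with pairwise disjoint cells. Pick $y_\gamma\in G_\gamma$ for every selection $\gamma$ of this system.

The new system has the colors of the old one and $2q$ further colors with $r$ sets each. We write its selections as $\beta=(a,b,\gamma)$ with $a,b\in\{0,\ldots,r-1\}^q$. Put $E(\beta):=\{j\,|\,a_j=b_j=0\}$, and define $S(\beta)\subset E(\beta)$ and $u(\beta)\in\R^q$ as follows.
\begin{itemize}
\item If $|E(\beta)|<c$, let $S(\beta):=E(\beta)$ and $u(\beta):=a$.
\item Otherwise, let $S(\beta)$ consist of the $c$ smallest elements of $E(\beta)$. Let $u(\beta)$ vanish on $S(\beta)$, and let its other $k$ entries, in increasing order of their indices, form $y_\gamma$.
\end{itemize}
For $\varepsilon\geq0$, set
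\[
t^\varepsilon_\beta:=\bigl(u(\beta),\,\mathtt e_{S(\beta)}-\varepsilon b\bigr)\in\R^q\times\R^q.
\]
Let $[a_j=i]$ be the convex hull of all $t^\varepsilon_\beta$ with $a_j=i$. Define $[b_j=i]$ and $[\gamma_h=i]$ in the same way. These polytopes form a colored system because $t^\varepsilon_\beta$ lies in the cell of $\beta$.

Call a selection \emph{special} if $\gamma\in\Gamma$ and there is a set $S$ of $c$ indices such that $a_j=b_j=0$ for $j\in S$ and $a_j=1$ for $j\notin S$. There are $\binom qk r^kP(k)$ special selections. We show that their cells are pairwise disjoint for small $\varepsilon>0$.

First, let $\varepsilon=0$, and let $(u,z)$ lie in the cell of a special selection with data $S$ and $\bar\gamma$. We claim that
\begin{equation}\label{eq:pinned}
z=\mathtt e_S,\qquad (u_j)_{j\notin S}\in G_{\bar\gamma}.
\end{equation}
For $j\notin S$, membership in $[a_j=1]$ gives $z_j=0$. The second components of all points $t^0_\beta$ are nonnegative. Hence, every representation of $(u,z)$ as a convex combination of these points uses only selections $\beta=(a,b,\gamma)$ with $S(\beta)\subset S$.

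Such a selection falls under the first case above or satisfies $S(\beta)=S$. In both cases, for $j\in S$, we have $u_j(\beta)=a_j$, and $a_j=b_j=0$ implies $j\in S(\beta)$. Therefore, a representation in $[a_j=0]$ gives $u_j=0$, while a representation in $[b_j=0]$ gives $u_j+z_j\geq1$. Since $z_j\leq1$, we obtain $z=\mathtt e_S$.

It follows that every representation uses only selections with $S(\beta)=S$. A representation in $[\gamma_h=\bar\gamma_h]$ now expresses $(u_j)_{j\notin S}$ as a convex combination of points $y_\gamma\in G_{h,\bar\gamma_h}$. This holds for all $h$ and proves \eqref{eq:pinned}.

By \eqref{eq:pinned}, special selections with different pairs $(S,\bar\gamma)$ have disjoint cells for $\varepsilon=0$. The generating points depend continuously on $\varepsilon$, so compactness shows that these finitely many pairs of cells stay disjoint for small $\varepsilon>0$.

Finally, two distinct special selections with the same pair $(S,\bar\gamma)$ differ in some $b_j$. We have $z_j\geq0$ on $[b_j=0]$ and $z_j=-\varepsilon i$ on $[b_j=i]$ for $i\geq1$. Thus, their cells are disjoint for every $\varepsilon>0$.
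\end{proof}

\begin{theorem}\label{thm:lower}
For each $r\geq2$, we have
\[
\liminf_{\delta\to\infty}N(\delta,r)^{1/\delta}\geq\frac{r+\sqrt{r^2+4}}2.
\]
This remains true if only global minimizers of programs with linear data are considered.
\end{theorem}

\begin{proof}
By \eqref{eq:product} and Fekete's lemma, $\rho:=\lim_{d\to\infty}P(d)^{1/d}$ exists, and $r\leq\rho\leq2^r$. Fix $0<\rho'<\rho$, and choose $\kappa>0$ such that $P(k)\geq\kappa(\rho')^k$ for all $k\geq0$. Summing Lemma~\ref{lem:recursion} over $k$ yields
\[
(q+1)P(2q)\geq\sum_{k=0}^q\binom qk r^kP(k)\geq\kappa(1+r\rho')^q.
\]
Take $q$-th roots, let $q\to\infty$, and then let $\rho'\to\rho$. We obtain $\rho^2\geq1+r\rho$, which gives the estimate. The last assertion follows from Lemma~\ref{lem:realization}.
\end{proof}

For two alternatives per block, the exponential growth rate therefore lies between $1+\sqrt2$ and $4$.

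\section{Consequences for particular classes of disjunctive programs}\label{sec:classes}

In this section, ordinary equality and inequality constraints are allowed throughout. They form a block with one alternative.

\subsection{Application to MPCCs}

Consider constraints $0\leq G_j(x)\perp H_j(x)\geq0$ with multipliers $(\mu_j,\nu_j)$. A block has two active alternatives exactly if $G_j(\bar x)=H_j(\bar x)=0$. For such a biactive pair, the alternatives require $\mu_j\leq0$ and $\nu_j\leq0$, respectively. A branch multiplier is an \emph{M-multiplier} if each biactive pair satisfies $\mu_j,\nu_j\leq0$ or $\mu_j\nu_j=0$.

Theorem~\ref{thm:upper} gives $\tau(\bar x)\leq\binom{2\delta}{\delta}$. We also obtain a bounded version of the piecewise M-stationarity from \cite{WangBiegler}.

\begin{corollary}
A B-stationary point of an MPCC with defect $\delta$ has a certificate of at most $\bigl(1+\delta\binom{2\delta}{\delta}\bigr)^\delta$ M-multipliers, each of which is strong in all but at most $\delta$ blocks.
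\end{corollary}

\begin{proof}
Let $M$ be the certificate from Theorem~\ref{thm:upper}. The set $V^*:=\bigcup_{\lambda\in M}V(\lambda)$ has at most $\delta\binom{2\delta}{\delta}$ elements. Add $\conv M$ to the system \eqref{eq:system} as a color with one set, and apply Lemma~\ref{lem:anchor}. For each branch $\alpha$, we obtain $\lambda\in\Lambda_\alpha\cap\conv M$ with $|V(\lambda)|\leq\delta$. Convexity gives $V(\lambda)\subset V^*$.

The boundary assertion of the lemma yields $\mu_j\nu_j=0$ in every violated block, so $\lambda$ is an M-multiplier. Multipliers with the same set $V(\lambda)$ belong to the same branches. It suffices to keep one for each of the at most $(1+|V^*|)^\delta$ sets which occur.
\end{proof}

Theorem~\ref{thm:lower} does not settle whether $2^\delta$ multipliers suffice for MPCCs, because each alternative now imposes just one inequality on the multiplier. The following explicit construction shows that they do not.

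\begin{theorem}\label{thm:MPCC}
For each $k\geq1$, there is a linear program with $3k$ complementarity constraints and a global minimizer $\bar x$ at which MPCC-MFCQ holds and
\[
\delta(\bar x)=2k,\qquad \tau(\bar x)\geq k\,4^{k-1}.
\]
For each $\delta\geq1$, there is a linear program with complementarity constraints and a global minimizer $\bar x$ of defect $\delta$ at which MPCC-MFCQ holds and
\[
\tau(\bar x)\geq2^\delta\,(5/2)^{\lfloor\delta/20\rfloor}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:realization}, it suffices to construct colored systems with the stated numbers of pairwise disjoint cells, in which every color is one polyhedron or a pair of half spaces.

For $(u,z)\in\R^k\times\R^k$, put $\sigma:=(z_1+\cdots+z_k)/(20k)$. The first color consists of the polytope
\[
Q:=\{(u,z)\,|\,\sigma\leq1,\ |u_j|\leq3\text{ and }z_j\geq0\text{ for all }j\}.
\]
For $j=1,\ldots,k$ and a sign $s\in\{+1,-1\}$, define the affine functions
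\begin{align*}
a_j^s&:=su_j+\frac{z_j}{10k}+1-3\sigma,\\
b_j^s&:=su_j+2z_j-1-2\sigma,\\
c_j^s&:=-su_j-z_j-1+4\sigma.
\end{align*}
Each function stands for the half space on which it is nonpositive. Every index $j$ contributes the three colors $\{a_j^+,b_j^+\}$, $\{a_j^-,b_j^-\}$, and $\{c_j^+,c_j^-\}$.

We first check that every selection has a nonempty cell. Suppose that there is no $j$ for which both $a_j^+$ and $a_j^-$ are selected. Set $z:=0$. Put $u_j:=-s$ if $a_j^s$ is selected, and $u_j:=0$ if neither is selected. Then $\sigma=0$, the selected functions $a_j^s$ vanish, and all $b_j^\pm$ and $c_j^\pm$ are nonpositive. The point lies in $Q$.

Now suppose that $a_h^+$ and $a_h^-$ are both selected for some $h$. For each $j\neq h$, let $s$ be the sign for which $c_j^s$ is selected, and set
\[
(u_j,z_j):=
\begin{cases}
(s,2)&\text{if $a_j^s$ is selected},\\
(3s,0)&\text{if $b_j^s$ is selected}.
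\end{cases}
\]
Put $u_h:=0$ and $z_h:=20k-\sum_{j\neq h}z_j$. This point lies in $Q$ and has $\sigma=1$. Since $18k\leq z_h\leq20k$, we have $a_h^\pm\leq0$ and $c_h^\pm\leq0$. For $j\neq h$, the functions which may have been selected take the following values:
\[
\begin{array}{lllll}
\text{at }(s,2)\colon& c_j^s=0,& a_j^s=\frac1{5k}-1,& a_j^{-s}=\frac1{5k}-3,& b_j^{-s}=0,\\[1mm]
\text{at }(3s,0)\colon& c_j^s=0,& b_j^s=0,& a_j^{-s}=-5,& b_j^{-s}=-6.
\end{array}
\]
Hence, we have defined a colored system.

Next, consider the following \emph{special} selections. Choose an index $h$, and select $a_h^+$, $a_h^-$, and $c_h^+$. For each $j\neq h$, choose a sign $s$, and select $c_j^s$, $b_j^{-s}$, and one of $a_j^s$ and $b_j^s$. This gives $k\,4^{k-1}$ selections.

On $Q$, either of the inequalities $b_j^\pm\leq0$ implies $z_j\leq3$. In the cell of a special selection with index $h$, we therefore have $z_j\leq3$ for all $j\neq h$, and so $z_h\geq20k\sigma-3k$. It follows that
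\begin{equation}\label{eq:sigma}
0\geq a_h^++a_h^-=\frac{z_h}{5k}+2-6\sigma\geq\frac75-2\sigma,
\qquad\text{i.e.,}\qquad\sigma\geq\frac7{10}.
\end{equation}

Assume that the cells of two distinct special selections share a point. If their indices $h$ differ, then $z_j\leq3$ for all $j$. This gives $\sigma\leq3/20$, contradicting \eqref{eq:sigma}. Thus, they have the same index $h$ and differ at some $j\neq h$. If their signs at $j$ differ, the common point satisfies
\[
0\geq b_j^++b_j^-+2c_j^++2c_j^-=12\sigma-6.
\]
If they have the same sign $s$ at $j$, then one selects $a_j^s$ and the other selects $b_j^s$, so that
\[
0\geq a_j^s+b_j^s+2c_j^s=\frac{z_j}{10k}+3\sigma-2\geq3\sigma-2.
\]
Both inequalities contradict \eqref{eq:sigma}. The special cells are pairwise disjoint, which proves the first assertion.

For $k=10$, we obtain $\frac52\cdot2^{20}$ disjoint cells in $\R^{20}$. Place $\lfloor\delta/20\rfloor$ copies of this system in complementary coordinates of $\R^\delta$. For each remaining coordinate $t_i$, add the color formed by the half spaces $t_i\leq0$ and $t_i\geq1$. The numbers of disjoint cells multiply, and the second assertion follows.
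\end{proof}

The first construction exceeds $2^\delta$ as soon as $k\geq5$. Since $2\cdot(5/2)^{1/20}>2.09$, the second needs more than $2.09^\delta$ multipliers for all large $\delta$.

\subsection{Application to MPVCs}

The constraints $H_j(x)\geq0$ and $G_j(x)H_j(x)\leq0$ form a block with two alternatives. If the gradients appearing in MPVC-LICQ have rank defect $\delta$, then Theorem~\ref{thm:upper} characterizes B-stationarity by at most $\binom{2\delta}{\delta}$ multipliers. By Example~\ref{ex:grid}, $2^\delta$ multipliers can be necessary.

\subsection{Application to CCMPs}

A cardinality constraint is one block whose alternatives are coordinate subspaces. Here, the defect alone does not bound the size of a certificate.

For $n\geq2$, minimize $\sum_{i=1}^nix_i$ subject to $\sum_{i=1}^nx_i=0$ and the requirement that $x$ has at most one nonzero entry. At the only feasible point $\bar x=0$, we find
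\[
\Lambda=\{(\eta,\mu)\in\R\times\R^n\,|\,i+\eta+\mu_i=0\text{ for all }i\},
\]
so $\delta(\bar x)=1$. The $i$-th branch requires $\mu_i=0$, i.e., $\eta=-i$. Hence, $\tau(\bar x)=n$. Together with Theorem~\ref{thm:upper}, this also shows $N(1,r)=r$.

\subsection{Application to MPSCs}

For switching constraints $G_j(x)H_j(x)=0$, the dimension count from the introduction is valid.

\begin{proposition}
Let $\bar x$ be B-stationary with defect $\delta$ and at most $r$ active alternatives per block. Suppose that $\mathcal N^j_i$ is a subspace whenever $|I_j|\geq2$. Then $\tau(\bar x)\leq r^\delta$. In particular, the worst case over MPSCs with defect $\delta$ is exactly $2^\delta$.
\end{proposition}

\begin{proof}
In the system \eqref{eq:system}, every color with at least two sets consists of affine subspaces. We bound the piercing number of such systems by induction on the dimension $\delta$. If all of these subspaces equal the ambient space, then all cells coincide and one point suffices. This covers the case $\delta=0$.

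Otherwise, take a color $j$ with at least two sets, one of which is a proper affine subspace. For each proper $C_{j,i}$, delete the other sets of color $j$ and intersect all remaining sets with $C_{j,i}$. The result is a colored system of the same type in smaller dimension, so it is pierced by at most $r^{\delta-1}$ points. Together, these at most $r^\delta$ points meet every cell for which $C_{j,\alpha_j}$ is proper. Every other cell contains one of these cells.

Switching constraints satisfy the assumption with $r=2$, and Example~\ref{ex:grid} attains the bound.
\end{proof}

\section{Final remarks}\label{sec:final}

When MPDC-LICQ fails, B-stationarity is still described by a list of multipliers whose length depends only on the defect and on the number of alternatives per block. The worst-case length is exponential in the defect, and the base depends on the geometry of the disjunctions. It equals $2$ for switching constraints and is strictly larger for complementarity constraints.

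We have not determined the exact base beyond the subspace case. Our results place it between $2.09$ and $4$ for MPCCs, and between $1+\sqrt2$ and $4$ for general blocks with two alternatives. We also do not know whether $2^\delta$ multipliers always suffice for MPVCs.

\begin{thebibliography}{99}

\bibitem{AlonKalai}
N.~Alon and G.~Kalai. A simple proof of the upper bound theorem. \emph{European J. Combin.} 6 (1985), 211--214.

\bibitem{Barany}
I.~B\'ar\'any. A generalization of Carath\'eodory's theorem. \emph{Discrete Math.} 40 (1982), 141--152.

\bibitem{BenkoGfrerer}
M.~Benko and H.~Gfrerer. New verifiable stationarity concepts for a class of mathematical programs with disjunctive constraints. \emph{Optimization} 67 (2018), 1--23.

\bibitem{Clarkson}
K.~L.~Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. \emph{Discrete Comput. Geom.} 10 (1993), 427--433.

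\bibitem{FlegelKanzowOutrata}
M.~L.~Flegel, C.~Kanzow, and J.~V.~Outrata. Optimality conditions for disjunctive programs with application to mathematical programs with equilibrium constraints. \emph{Set-Valued Anal.} 15 (2007), 139--162.

\bibitem{Frankl}
P.~Frankl. An extremal problem for two families of sets. \emph{European J. Combin.} 3 (1982), 125--127.

\bibitem{Gfrerer}
H.~Gfrerer. Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints. \emph{SIAM J. Optim.} 24 (2014), 898--931.

\bibitem{Harder}
F.~Harder. New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints. arXiv:2109.01623, 2021.

\bibitem{HuLiuZengZhang}
Z.~Hu, X.~Liu, S.~Zeng, and J.~Zhang. Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888, 2026.

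\bibitem{Kalai}
G.~Kalai. Intersection patterns of convex sets. \emph{Israel J. Math.} 48 (1984), 161--174.

\bibitem{KalaiMeshulam}
G.~Kalai and R.~Meshulam. A topological colorful Helly theorem. \emph{Adv. Math.} 191 (2005), 305--311.

\bibitem{Mehlitz}
P.~Mehlitz. On the linear independence constraint qualification in disjunctive programming. arXiv:1902.01614, 2019.

\bibitem{MeunierDeza}
F.~Meunier and A.~Deza. A further generalization of the colourful Carath\'eodory theorem. arXiv:1107.3380, 2011.

\bibitem{NurkanovicLeyffer}
A.~Nurkanovi\'c and S.~Leyffer. A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835, 2025.

\bibitem{ScheelScholtes}
H.~Scheel and S.~Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. \emph{Math. Oper. Res.} 25 (2000), 1--22.

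\bibitem{WangBiegler}
K.~Wang and L.~T.~Biegler. Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints. arXiv:2603.23389, 2026.

\end{thebibliography}

\end{document}
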